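# Iterative regularization of monotone variational inequalities: an exact convergence criterion for each operator of linear growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the iteration $x_{n+1}=P_C[x_n-\alpha_n(Rx_n-u)-\beta_nFx_n]$ for a solvable variational inequality in a real Hilbert space. Both operators are hemicontinuous and of linear growth, $F$ is monotone, and $R$ is strongly monotone. We assume $\alpha_n\to0$, $\sum\alpha_n=\infty$ and a weak form of $\beta_n^2=o(\alpha_n)$. For each fixed $F$ whose solution set is not all of $C$, we give a necessary and sufficient condition for norm convergence to the selected solution for all $R$, $u$ and $x_1$. It follows that the slow variation hypothesis in the theorem of Zhou, Zhou and Feng can be deleted for a given $F$ exactly when all trajectories of the unregularized flow converge weakly. If the space is separable and $\sum\alpha_n^2/\beta_n<\infty$, it can be deleted for every such $F$ after multiplying the steps $\beta_n$ by almost any positive constant.

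**MSC:** Primary 47J20; 47J25; secondary 47H20; 47H25

**Keywords:** monotone variational inequality; iterative regularization; strong convergence; nonlinear ergodic theorem; resonance

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:C\to H$ be monotone and hemicontinuous. This paper concerns the problem of finding $z\in C$ with
$$\langle Fz,x-z\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$
We write $Z$ for the solution set and assume $Z\ne\emptyset$.

Iterative regularization for such problems goes back to Bruck [2] and Bakushinskii [3]; see also [4, 5]. Given a strongly monotone operator $R$ and a point $u\in H$, one computes
$$x_1\in C,\qquad x_{n+1}=P_C[x_n-\alpha_n(Rx_n-u)-\beta_nFx_n].\tag{1.2}$$
The intended limit is the unique point $x^*$ such that
$$x^*\in Z,\qquad\langle Rx^*-u,z-x^*\rangle\ge0\quad\text{for all }z\in Z.\tag{1.3}$$

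Zhou, Zhou and Feng [1, Theorem 3.3] treated hemicontinuous $F$ and $R$ that are generalized Lipschitz, meaning $\|Fx-Fy\|\le c(1+\|x-y\|)$ and likewise for $R$. They proved that $x_n\to x^*$ if $\alpha_n,\beta_n\in(0,1]$ and

- (i) $\alpha_n/\beta_n\to0$ and $\beta_n^2/\alpha_n\to0$;
- (ii) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (iii) $(|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|)/\alpha_n^2\to0$.

Condition (iii) arises because the proof tracks the solutions of the regularized problems, which must therefore move slowly. Such restrictions persist in recent work. With $\varepsilon_n=\alpha_n/\beta_n$, Tatarenko and Wey Hacker [6] require $|\varepsilon_n-\varepsilon_{n-1}|=o(\beta_n\varepsilon_n^2)$ for a randomized variant. Chen [7] obtains rates for Lipschitz operators under particular decreasing schedules.

In continuous time, Cominetti, Peypouquet and Sorin [8] considered a vanishing, nonintegrable regularization parameter. They proved strong convergence for subdifferentials, and for all maximal monotone operators with a zero when the parameter has bounded variation. They also gave a counterexample without bounded variation. Further sufficient conditions appear in [9].

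What is really needed depends on the operator. Put $t_1=0$ and $t_{n+1}=t_n+\beta_n$. The next two examples are verified in Remark 3.2.

**Example 1.1** Let $H=C=\mathbb C$, regarded as a real space, and let $Fx=i\omega x$ with $\omega>0$. Take $R=I$, $u=1$, $\beta_n=n^{-2/3}$ and $\alpha_n=(2+\cos t_n)/(3n)$. Then (i) and (ii) hold, and $x_n\to x^*$ exactly when $\omega\ne1$.

**Example 1.2** Let $H=C=L^2(\nu;\mathbb C)$ and $(Fx)(\omega)=i\omega x(\omega)$. If $\nu$ is Lebesgue measure on $[0,1]$, then (i) and (ii) always give convergence. If $\nu$ is the Cantor measure, they do not. Neither operator has an eigenvalue.

**Question** For a given $F$, which parameters make (1.2) converge to $x^*$? For which $F$ can (iii) be left out?

We answer in terms of the flow $S(t)$ generated by $F+N_C$, where $N_C$ is the normal cone. Only the trajectories on which the flow preserves distances matter. For $F$ and $R$ of linear growth, under (ii) and a weak form of $\beta_n^2/\alpha_n\to0$, Theorem 3.2 replaces both (iii) and $\alpha_n/\beta_n\to0$ by weaker conditions. When $Z\ne C$, these are also necessary for the given operator. Theorem 3.3 shows that (iii) can be left out if and only if every trajectory of the flow converges weakly.

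The main tool is an ergodic theorem for varying initial points and irregular weights. Means of a single orbit, and its weak limit set, were studied by Baillon [10], Brézis and Browder [11] and Bruck [12]. Our use of translation-invariant limits of inner products comes from that theory. The affine action of a contraction semigroup on an isometric orbit is classical; see Dafermos and Slemrod [13]. For linear contractions, the reduction of weak asymptotics to the unitary part is found in Foguel [14].

Section 2 collects the tools, Section 3 contains the main results, and Section 4 treats convex minimization and pseudocontractions.

## 2 Preliminaries

Throughout, $F:C\to H$ is monotone and hemicontinuous, $Z\ne\emptyset$, and $F$ has *linear growth*, that is, $\|Fx\|\le c(1+\|x\|)$ for some $c$. Every generalized Lipschitz operator has linear growth.

A *regularizer* is a hemicontinuous operator $R:C\to H$ of linear growth with $\langle Rx-Ry,x-y\rangle\ge\eta\|x-y\|^2$ for some $\eta>0$. Problem (1.3) then has exactly one solution [1, Theorem 3.1]. For $R=I$ it is $P_Zu$. The parameters satisfy $\alpha_n\in[0,1]$ and $\beta_n\in(0,1]$. For a finite measure $\kappa$ we write $\hat\kappa(\omega)=\int e^{i\omega t}\,d\kappa(t)$.

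**Lemma 2.1** (see [1, Lemmas 2.4, 2.5] and [15, Chapter III]) *The set $Z$ is closed and convex, and $z\in C$ lies in $Z$ if and only if $\langle Fx,x-z\rangle\ge0$ for all $x\in C$. The operator $F+N_C$ is maximal monotone. For $y\in C$, the problem*
$$-y'(t)\in Fy(t)+N_C(y(t))\quad\text{a.e.},\qquad y(0)=y,$$
*has a unique Lipschitz solution $S(t)y\in C$, with Lipschitz constant at most $\|Fy\|$. The maps $S(t)$ form a nonexpansive semigroup whose set of common fixed points is $Z$.*

Trajectories starting in a bounded set are therefore uniformly bounded and uniformly Lipschitz. Differentiating the squared distance and using monotonicity gives
$$\|S(T)y-x\|^2\le\|y-x\|^2+2\int_0^T\langle Fx,x-S(s)y\rangle\,ds\qquad(x,y\in C).\tag{2.1}$$
The next estimate is a standard type of comparison between an Euler step and the flow; compare [16].

**Lemma 2.2** *For $x,\xi\in C$ and $\beta>0$,*
$$\|x-\beta Fx-S(\beta)\xi\|^2\le\|x-\xi\|^2+\beta^2\|Fx\|(\|Fx\|+\|F\xi\|).$$

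*Proof* Expand the square and apply (2.1). The left side is at most
$$\|x-\xi\|^2+\beta^2\|Fx\|^2+2\int_0^\beta\langle Fx,S(\beta)\xi-S(s)\xi\rangle\,ds.$$
Now use $\|S(\beta)\xi-S(s)\xi\|\le(\beta-s)\|F\xi\|$. $\square$

Call $y\in C$ *rigid* if
$$\|S(t+s)y-S(t)y\|=\|S(s)y-y\|\quad\text{for all }s,t\ge0.$$
For such $y$, put $\bar y=P_Zy$, and let $K_y$ be the closed convex hull of its trajectory.

**Lemma 2.3** *Let $y$ be rigid.*

(a) *The means $T^{-1}\int_0^TS(t)y\,dt$ converge in norm to $\bar y$, and $P_ZS(t)y=\bar y$ for all $t$.*

(b) *Each $S(t)$ maps $K_y$ into itself. On $K_y$ we have $S(t)x=\bar y+L(t)(x-\bar y)$, where $L(t)$ is a semigroup of linear isometries of the span of $K_y-\bar y$.*

(c) *There is a finite positive measure $\sigma_y$ on $\mathbb R\setminus\{0\}$ such that $\langle S(s)y-\bar y,S(t)y-\bar y\rangle=\phi_y(s-t)$, where $\phi_y=\hat\sigma_y$.*

*Proof* If $\sum c_k=0$, then $\|\sum c_kv_k\|^2=-\frac12\sum_{k,l}c_kc_l\|v_k-v_l\|^2$. Let $x=\sum\lambda_ky_k$ be a convex combination of points of the trajectory. This identity, nonexpansiveness and rigidity give
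$$\Big\|S(t)x-\sum_k\lambda_kS(t)y_k\Big\|^2\le\sum_k\lambda_k\|x-y_k\|^2-\frac12\sum_{k,l}\lambda_k\lambda_l\|y_k-y_l\|^2=0.$$
Thus $S(t)$ maps $K_y$ affinely into itself. By the same identity it is isometric there.

Let $z\in K_y$ be a weak cluster point of the means as $T\to\infty$. Dividing (2.1) by $T$ and applying Lemma 2.1 shows that $z\in Z$. Hence $S(t)$ preserves inner products about $z$, which proves (b) with $z$ in place of $\bar y$. Bochner's theorem gives the representation in (c), again about $z$, with a measure $\sigma_y$ on $\mathbb R$.

The functions $T^{-1}\int_0^Te^{i\omega t}dt$ converge in $L^2(\sigma_y)$ to the indicator of $\{0\}$. So the means converge in norm, necessarily to $z$, and $\sigma_y(\{0\})=0$.

Finally, let $z'\in Z$. Since $\|S(t)y-z'\|$ is nonincreasing and $\|S(t)y-z\|$ is constant, the function $\langle S(t)y-z,z-z'\rangle$ is nonincreasing. Its means tend to zero, so it is nonnegative. Therefore $z=P_ZS(t)y$ for all $t\ge0$. $\square$

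By (c), for every finitely supported positive measure $\kappa$ on $[0,\infty)$,
$$\Big\|\int(S(t)y-\bar y)\,d\kappa(t)\Big\|^2=\iint\phi_y(s-t)\,d\kappa(s)\,d\kappa(t)=\int|\hat\kappa|^2\,d\sigma_y.\tag{2.2}$$
This quantity is unchanged when $\kappa$ is translated or reflected within $[0,\infty)$.

The *mass* of a finite interval $J$ of positive integers is $\sum_{k\in J}\alpha_k$. We call $J$ a *block* if its mass is at most $1$. A sequence $\{c_k\}$ of scalars or vectors is *negligible* if
$$\lim_{m\to\infty}\ \sup\Big\{\Big\|\sum_{k\in J}c_k\Big\|:\ J\text{ is a block},\ \min J\ge m\Big\}=0.$$
Negligible sequences form a vector space and tend to zero. They include all summable sequences and all sequences that are $o(\alpha_k)$.

**Lemma 2.4** *Let $\beta_n\to0$, $\sum\alpha_n=\infty$ and $\varepsilon_n=\alpha_n/\beta_n$.*

(a) *If $\varepsilon_n\to0$ and $\{|\varepsilon_n-\varepsilon_{n-1}|\}$ is negligible, then $\{\alpha_ne^{i\omega t_n}\}$ is negligible for every $\omega\ne0$.*

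(b) *If $\sum\alpha_n^2/\beta_n<\infty$, then $\{\alpha_ne^{i\omega t_n}\}$ is negligible for Lebesgue almost every $\omega$.*

*Proof* In both cases $t_n\to\infty$; in (b) this follows from the Cauchy–Schwarz inequality. Put $\varepsilon(t)=\varepsilon_k$ on $[t_k,t_{k+1})$. Then $\alpha_ke^{i\omega t_k}$ differs from $\int_{t_k}^{t_{k+1}}\varepsilon(t)e^{i\omega t}dt$ by at most $|\omega|\alpha_k\beta_k$, which is negligible. Part (a) follows from summation by parts:
$$\Big|\int_{t_m}^{t_{n+1}}\varepsilon(t)e^{i\omega t}dt\Big|\le\frac1{|\omega|}\Big(\varepsilon_m+\varepsilon_n+\sum_{m<k\le n}|\varepsilon_k-\varepsilon_{k-1}|\Big).$$

For (b) we use a mean square argument familiar from uniform distribution [17]. Given $N$, split $[0,\infty)$ into consecutive intervals $\Delta_j$ with $\int_{\Delta_j}\varepsilon=1/N$. By Plancherel's theorem,
$$\int_{\mathbb R}\sum_j\Big|\int_{\Delta_j}\varepsilon(t)e^{i\omega t}dt\Big|^2d\omega=2\pi\sum_n\frac{\alpha_n^2}{\beta_n}<\infty.$$
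So, for almost every $\omega$ and every $N$, the inner integrals tend to zero as $j\to\infty$. An interval with $\int\varepsilon\le1$ consists of at most $N$ of the $\Delta_j$ and two remainders, which contribute at most $2/N$. Let $N\to\infty$. $\square$

## 3 Main results

We begin with the ergodic theorem. It shows that a sequence of thinly spread weights needs to be tested only on rigid trajectories.

**Theorem 3.1** *Let $\{y_j\}\subset C$ be bounded, and let $\mu_j$ be finitely supported probability measures on $[0,\infty)$. Suppose that*
$$\sup_a\mu_j([a,a+1])\to0\tag{3.1}$$
*and that, for every rigid $y$,*
$$\sup_\Delta\Big\|\int_\Delta(S(t)y-\bar y)\,d\mu_j(t)\Big\|\to0,\tag{3.2}$$
*where $\Delta$ runs over all intervals. Then every weak cluster point of $\int S(t)y_j\,d\mu_j(t)$ lies in $Z$.*

*Proof* After a translation we may assume $0\in Z$. Write $y_j(t)=S(t)y_j$.

If the functions $g_j$ are nonincreasing and uniformly bounded on $[0,\infty)$, then
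$$\int[g_j(t)-g_j(t+r)]\,d\mu_j(t)\to0\quad\text{for each }r>0.\tag{3.3}$$
Indeed, on $[kr,(k+1)r)$ the integrand is at most $g_j(kr)-g_j((k+2)r)$. The sum of these bounds over $k$ is bounded in $j$, so (3.1) applies.

*Step 1. A limiting curve.* For $s,s'\ge0$ put
$$v_j(s)=\int y_j(t+s)\,d\mu_j(t),\qquad\psi_j(s,s')=\int\langle y_j(t+s),y_j(t+s')\rangle\,d\mu_j(t).$$
These functions are uniformly bounded and uniformly Lipschitz. By a diagonal argument we may assume that $v_j(s)\rightharpoonup v(s)\in C$ and $\psi_j(s,s')\to\psi(s,s')$ for all $s,s'$, where $v(0)$ is the given cluster point.

The functions $\|y_j(t+s)\|^2$ and $\|y_j(t+s)-y_j(t+s')\|^2$ are nonincreasing in $t$. Polarization and (3.3) give $\psi(s+r,s'+r)=\psi(s,s')$. By Bochner's theorem, $\psi(s,s')=\hat\sigma_0(s-s')$ for a finite positive measure $\sigma_0$ on $\mathbb R$.

Let $\kappa$ be a real signed measure with compact support in $[0,\infty)$. Jensen's inequality gives $\|\int v_j\,d\kappa\|^2\le\iint\psi_j\,d\kappa\,d\kappa$. By weak lower semicontinuity of the norm,
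$$\Big\|\int v\,d\kappa\Big\|^2\le\int|\hat\kappa|^2\,d\sigma_0.\tag{3.4}$$
Let $\lambda_T$ be the uniform probability measure on $[0,T]$. As $T\to\infty$, $\hat\lambda_T$ tends in $L^2(\sigma_0)$ to the indicator of $\{0\}$. Hence, by (3.4), $\int v\,d\lambda_T$ converges in norm to some $z\in C$.

Apply (2.1) with $y=y_j(t)$, integrate against $\mu_j$, and divide by $T$. Letting $j\to\infty$ and then $T\to\infty$ gives $\langle Fx,x-z\rangle\ge0$ for all $x\in C$. Thus $z\in Z$. Put $w(s)=v(s)-z$. We shall prove that $w(0)=0$.

For $x\in C$ and $r\ge0$ let $D(x,r)=\|x-z\|^2-\|S(r)x-z\|^2\ge0$. Expand
$$\|S(r)x-y_j(t+s+r)\|^2\le\|x-y_j(t+s)\|^2$$
about $z$, integrate against $\mu_j$, and use (3.3) for $\|y_j(t+s)-z\|^2$. This yields
$$2\langle x-z,w(s)\rangle\le2\langle S(r)x-z,w(s+r)\rangle+D(x,r).\tag{3.5}$$
Taking $x=y_j(t+s')$, integrating, and using (3.3) again, we obtain
$$\langle w(s'),w(s)\rangle\le\langle w(s'+r),w(s+r)\rangle.\tag{3.6}$$

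*Step 2. Construction of rigid points.* Let $\sigma$ be the restriction of $\sigma_0$ to $\mathbb R\setminus\{0\}$, and let $e_s(\omega)=e^{i\omega s}$. Let $E$ be the closed real span of $\{e_s:s\ge0\}$ in $L^2(\sigma)$, regarded as a real Hilbert space. Multiplication by $e_r$ is a linear isometry $U_r:E\to E$.

For a finitely supported signed $\kappa$, apply (3.4) to $\kappa-\hat\kappa(0)\lambda_T$ and let $T\to\infty$. We get $\|\int w\,d\kappa\|^2\le\int|\hat\kappa|^2d\sigma$. So there is a linear map $V:E\to H$ of norm at most $1$ with $Ve_s=w(s)$.

Let $K$ be the closed convex hull of $\{0\}\cup\{e_s:s\ge0\}$. It is weakly compact, and $U_rK\subset K$. For $f\in K$ we have $z+Vf\in C$, and (3.5) extends by convexity and continuity to
$$2\langle x-z,Vf\rangle\le2\langle S(r)x-z,VU_rf\rangle+D(x,r).\tag{3.7}$$

Define $q_r(f,g)=\langle VU_rf,VU_rg\rangle$. These bilinear forms have norm at most $1$, and by (3.6) they are nondecreasing in $r$ on $K\times K$. Since $K$ spans a dense subspace, they converge pointwise on $E\times E$ to a bounded, symmetric, positive semidefinite form $q$. It satisfies $q(U_rf,U_rg)=q(f,g)$.

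The functions $(q-q_r)(e_0,\cdot)$ are weakly continuous on $K$ and decrease to zero. By Dini's theorem,
$$\delta_r:=\sup_{g\in K}(q-q_r)(e_0,g)\downarrow0.$$
For $s\le s'$ we have $(q-q_r)(e_s,e_{s'})=(q-q_{r+s})(e_0,e_{s'-s})\le\delta_r$. Hence $0\le q-q_r\le\delta_r$ on all of $K\times K$.

The set $K_\infty=\bigcap_{r\ge0}U_rK$ is convex, contains $0$, and is invariant under each $U_r$. Given $f,g\in K_\infty$ and $r\ge0$, write $f=U_rf'$ and $g=U_rg'$ with $f',g'\in K$. Then $(q-q_0)(f,g)=(q-q_r)(f',g')\in[0,\delta_r]$. Consequently,
$$\langle Vf,Vg\rangle=q(f,g)\qquad(f,g\in K_\infty).\tag{3.8}$$

Let $f\in K_\infty$ and $y=z+Vf$. Taking $x=y$ in (3.7) and using (3.8) gives
$$\|S(r)y-z-VU_rf\|^2\le\|VU_rf\|^2-\|Vf\|^2=0.$$
Thus $S(r)y=z+VU_rf$, and $y$ is rigid by (3.8) and the invariance of $q$. Since $\sigma$ has no mass at $0$, the means of $U_rf$ tend to zero. Lemma 2.3(a) now gives $\bar y=z$.

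*Step 3. Averages of $w$.* Let $\mathcal M_j$ consist of the measures on $[0,\infty)$ obtained by restricting $\mu_j$ to an interval and applying a map $t\mapsto c\pm t$. This family is closed under the same operations. We claim that
$$\theta_j:=\sup_{\kappa\in\mathcal M_j}\Big|q\Big(e_0,\int e_s\,d\kappa(s)\Big)\Big|\to0.\tag{3.9}$$

Choose any $\kappa_j\in\mathcal M_j$ and put $f_j=\int e_s\,d\kappa_j\in K$. Suppose that $f_j\rightharpoonup f$ along a subsequence. It suffices to show that $q(e_0,f)=0$.

For each $r$ we have $\kappa_j([0,r])\to0$ by (3.1), while $\int_{(r,\infty)}e_s\,d\kappa_j$ lies in the weakly compact set $U_rK$. Hence $f\in K_\infty$. Let $y=z+Vf$ be the corresponding rigid point. Choose $T_j$ so that $\kappa_j$ is supported in $[0,T_j]$, and put
$$g_j=\int U_{T_j-s}f\,d\kappa_j(s)\in K_\infty.$$
By (3.8), hypothesis (3.2) and the invariance noted after (2.2),
$$q(g_j,g_j)=\Big\|\int(S(T_j-s)y-\bar y)\,d\kappa_j(s)\Big\|^2\to0.$$
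Invariance of $q$ gives $q(f,f_j)=q(g_j,e_{T_j})$, which tends to zero by the Cauchy–Schwarz inequality. Hence $q(f,f)=0$, and so $q(e_0,f)=0$. This proves (3.9).

For $\kappa\in\mathcal M_j$, the inequality $q_0\le q$ on $K\times K$ now gives
$$\Big\|\int w\,d\kappa\Big\|^2\le\iint q(e_0,e_{|s-s'|})\,d\kappa(s)\,d\kappa(s')\le2\theta_j.\tag{3.10}$$
For the last bound, fix $s'$ and split the inner integral into $s\ge s'$ and $s<s'$.

*Step 4. Conclusion.* Let $M$ bound $\|y_j(t)-z\|$, and fix an integer $N\ge1$. For large $j$, every atom of $\mu_j$ has measure at most $1/N$. We can then split the support of $\mu_j$ into at most $N$ consecutive groups, each of measure at most $2/N$.

Let $\tau_l$ and $\tau_l'$ be the first and last points of group $l$. The numbers $D_l=\|y_j(\tau_l)-z\|^2-\|y_j(\tau_l')-z\|^2$ are nonnegative and have sum at most $M^2$. For $t$ in group $l$, (3.5) gives
$$2\langle y_j(t)-z,w(0)\rangle\le2\langle y_j(\tau_l')-z,w(\tau_l'-t)\rangle+D_l.$$
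Integrate over each group, apply (3.10), and add:
$$\langle v_j(0)-z,w(0)\rangle\le NM\sqrt{2\theta_j}+M^2/N.$$
Letting $j\to\infty$ yields $\|w(0)\|^2\le M^2/N$. Since $N$ is arbitrary, $v(0)=z\in Z$. $\square$

We turn to (1.2). Our basic hypothesis is

- **(H)** $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\{\beta_n^2\}$ is negligible.

Its last part holds if $\beta_n^2/\alpha_n\to0$ or if $\sum\beta_n^2<\infty$. The criterion consists of two conditions:

- **(C1)** $\Lambda_n:=\sum\{\alpha_k:\ t_n\le t_k\le t_n+1\}\to0$;
- **(C2)** $\{\alpha_n(S(t_n)y-\bar y)\}$ is negligible for every rigid $y$.

The steps $\beta_k$ with $t_n\le t_k\le t_n+1$ add up to at most $2$, so $\alpha_n/\beta_n\to0$ implies (C1).

**Theorem 3.2** *Fix $C$ and $F$ as in Section 2, and assume* (H). *If $Z\ne C$, the following are equivalent.*

(a) *For every regularizer $R$, every $u\in H$ and every $x_1\in C$, the sequence (1.2) converges in norm to $x^*$.*

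(b) *For $R=I$ and every $u\in H$, some $x_1\in C$ gives $x_n\to P_Zu$.*

(c) *Conditions* (C1) *and* (C2) *hold.*

*The assumption $Z\ne C$ is used only for the necessity of* (C1). *If* (C2) *fails at a rigid point $y$, then for $R=I$ and $u=y$ no initial point gives convergence to $x^*$.*

*Proof* Put $a_n=\|x_n-x^*\|^2$ and $\gamma_n=\alpha_n^2+\beta_n^2$. By (H), $\{\gamma_n\}$ is negligible and $\beta_n\to0$. Nonexpansiveness of $P_C$ and linear growth give a constant $c$ such that, for all $y\in C$,
$$\begin{aligned}\|x_{n+1}-y\|^2\le{}&\|x_n-y\|^2-2\beta_n\langle Fx_n,x_n-y\rangle\\&-2\alpha_n\langle Rx_n-u,x_n-y\rangle+c\gamma_n(1+a_n).\end{aligned}\tag{3.11}$$

*Step 1. (c) implies (a).* Let $g=Rx^*-u$. Taking $y=x^*$ in (3.11), and using Lemma 2.1 and strong monotonicity, we obtain
$$a_{n+1}\le(1-2\eta\alpha_n)a_n+2\alpha_n\langle g,x^*-x_n\rangle+c\gamma_n(1+a_n).\tag{3.12}$$
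We have $2\langle g,x^*-x_n\rangle\le\eta a_n+\|g\|^2/\eta$. So $b_n=1+a_n$ satisfies
$$b_{n+1}\le e^{-\eta\alpha_n+c\gamma_n}b_n+B\alpha_n,\qquad B=\eta+\|g\|^2/\eta.$$
Split a tail of the integers into consecutive blocks of mass at least $1/2$, on each of which $c\sum\gamma_k\le\eta/4$. On such a block $[m,m')$,
$$b_{m'}\le e^{-\eta/4}b_m+Be^{\eta/4},\qquad b_k\le e^{\eta/4}(b_m+B)\quad(m\le k<m').$$
Hence $\{x_n\}$ is bounded.

Now fix $h\in(0,1/2]$. Split a tail of the integers into consecutive blocks $J_j=[m_j,m_{j+1})$ with masses $h_j\in[h,2h]$. For $k\in J_j$ put $\xi_k=S(t_k-t_{m_j})x_{m_j}$. By (3.12), Lemma 2.2 and boundedness, there is $M$, independent of $h$ and $j$, such that
$$a_{k+1}\le a_k+M(\alpha_k+\beta_k^2)$$
for all $k$, and
$$\|x_{k+1}-\xi_{k+1}\|^2\le\|x_k-\xi_k\|^2+M(\alpha_k+\beta_k^2)$$
whenever $k,k+1\in J_j$. Thus, uniformly for $k\in J_j$ as $j\to\infty$,
$$\begin{gathered}\|x_k-\xi_k\|^2\le2Mh+o(1),\\ a_{m_{j+1}}-2Mh-o(1)\le a_k\le a_{m_j}+2Mh+o(1).\end{gathered}\tag{3.13}$$

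Let $\mu_j$ give weight $\alpha_k/h_j$ to the point $t_k-t_{m_j}$, for $k\in J_j$. Condition (C1) gives (3.1). Condition (C2) and the translation invariance of (2.2) give (3.2). By Theorem 3.1, all weak cluster points of the bounded sequence $h_j^{-1}\sum_{k\in J_j}\alpha_k\xi_k$ lie in $Z$. From (1.3) and (3.13) we deduce
$$\sum_{k\in J_j}\alpha_k\langle g,x^*-x_k\rangle\le h_j\|g\|\sqrt{2Mh}+o(1).$$
Summing (3.12) over $J_j$ therefore gives
$$a_{m_{j+1}}-a_{m_j}\le2h_j\Big(-\eta a_{m_{j+1}}+2\eta Mh+\|g\|\sqrt{2Mh}\Big)+o(1).$$
Let $\ell=\limsup_ja_{m_j}$, and take a subsequence along which $a_{m_{j+1}}\to\ell$. Along it the left side has nonnegative lower limit. Since $h_j\ge h$, we get $\ell\le2Mh+\|g\|\sqrt{2Mh}/\eta$. By (3.13), $\limsup a_n\le\ell+2Mh$. Letting $h\to0$ proves (a). Clearly (a) implies (b).

*Step 2. Necessity of (C2).* Let $y$ be rigid, take $R=I$ and $u=y$, and suppose that $x_n\to\bar y$. For a block $[m,n]$ define
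$$\xi_m=\bar y,\qquad\xi_{k+1}=(1-\alpha_k)S(\beta_k)\xi_k+\alpha_ky\quad(m\le k\le n).$$
These points lie in the bounded set $K_y\subset C$. Therefore
$$\|x_{k+1}-\xi_{k+1}\|\le(1-\alpha_k)\|x_k-\beta_kFx_k-S(\beta_k)\xi_k\|+\alpha_k\beta_k\|Fx_k\|.$$
By Lemma 2.2, $\|x_{k+1}-\xi_{k+1}\|^2\le\|x_k-\xi_k\|^2+M'\gamma_k$, with $M'$ independent of the block. Put $\zeta_k=\xi_k-\bar y$. Since $x_k\to\bar y$, it follows that $\max_{m\le k\le n+1}\|\zeta_k\|\to0$ as $m\to\infty$, uniformly over blocks.

By Lemma 2.3(b),
$$\zeta_{k+1}=L(\beta_k)\zeta_k+\alpha_k(y-\bar y)-\alpha_kL(\beta_k)\zeta_k.$$
Iterating from $\zeta_m=0$ gives
$$\Big\|\sum_{k=m}^n\alpha_k\big(S(t_{n+1}-t_{k+1})y-\bar y\big)\Big\|\le\|\zeta_{n+1}\|+\sum_{k=m}^n\alpha_k\|\zeta_k\|\to0.$$
By reflection invariance, the left side equals $\|\sum_{k=m}^n\alpha_k(S(t_{k+1})y-\bar y)\|$. Since $\|S(t_{k+1})y-S(t_k)y\|\le\beta_k\|Fy\|\to0$, condition (C2) holds at $y$.

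*Step 3. Necessity of (C1).* Assume (b), and suppose that (C1) fails. Since $\alpha_n\to0$, there are $h>0$ and blocks $J_j$ of mass at least $h$ with $\min J_j\to\infty$ and $\sum_{k\in J_j}\beta_k\le2$.

Choose $y\in C\setminus Z$, and put $p=P_Zy$ and $u=p+\lambda(y-p)$ with $\lambda>0$. Then $P_Zu=p$, so for $R=I$ some initial point gives $x_n\to p$. We have
$$\langle x_n-u,x_n-y\rangle\to\lambda\|y-p\|^2,\qquad-\langle Fx_n,x_n-y\rangle\le\|Fy\|\,\|x_n-y\|.$$
Summing (3.11) over $J_j$ and letting $j\to\infty$ gives $\lambda h\|y-p\|^2\le2\|Fy\|\,\|y-p\|$. This is false for large $\lambda$. $\square$

**Remark 3.1** Theorem 3.2 contains [1, Theorem 3.3]. Conditions (i) and (ii) imply (H) and (C1). If (iii) also holds, then
$$|\varepsilon_n-\varepsilon_{n-1}|\le\frac{|\alpha_n-\alpha_{n-1}|+\varepsilon_{n-1}|\beta_n-\beta_{n-1}|}{\beta_n}=o(\alpha_n).$$
Lemma 2.4(a), formula (2.2) and dominated convergence then give (C2).

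We can now identify the operators for which (iii) is superfluous.

**Theorem 3.3** *For $C$ and $F$ as in Section 2, the following are equivalent.*

(a) *For all sequences in $(0,1]$ satisfying* (i) *and* (ii), *and for every regularizer $R$, $u\in H$ and $x_1\in C$, the sequence (1.2) converges in norm to $x^*$.*

(b) *For every $y\in C$, the trajectory $S(t)y$ converges weakly as $t\to\infty$.*

(c) *For every rigid $y$, $\phi_y(t)\to0$ as $t\to\infty$.*

*When these hold,* (H) *and* (C1) *already imply $x_n\to x^*$.*

*Proof* If a rigid trajectory converges weakly, its limit is $\bar y$ by Lemma 2.3(a). So (b) implies (c).

Assume (c). If $\kappa$ has total measure at most $1$ and $T$ is a positive integer, then (2.2) is at most
$$2T\phi_y(0)\sup_a\kappa([a,a+1])+\sup_{|t|\ge T}|\phi_y(t)|.$$
Hence (C1) implies (C2), and Theorem 3.2 gives (a) and the last assertion.

For the same reason, (3.1) implies (3.2). Let $y\in C$, and suppose that $S(\tau_k)y\rightharpoonup v$ with $\tau_k\to\infty$. We may assume $\tau_{k+1}>\tau_k+1$. Apply Theorem 3.1 with $y_j=y$ and $\mu_j$ uniform on $\{\tau_1,\dots,\tau_j\}$. It gives $v\in Z$. Also, $\|S(t)y-z\|$ converges for every $z\in Z$. These two properties imply weak convergence by Opial's lemma [18]. So (c) implies (b).

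Finally, suppose that (c) fails at a rigid $y$. Since $\phi_y$ is Lipschitz, there are $c,d>0$, a sign $\theta$, and disjoint intervals $\Delta_k=[\tau_k,\tau_k+d]$ with $\tau_k\to\infty$, on which $\theta\phi_y\ge c$. Take $\beta_n=1/n$ and
$$\alpha_n=\begin{cases}\frac12n^{-3/2}+\frac1{2kn},&t_n\in\Delta_k,\\[2pt]\frac12n^{-3/2},&t_n\notin\bigcup_k\Delta_k.\end{cases}$$
Condition (i) holds. So does (ii), because $\sum_{t_n\in\Delta_k}1/n\to d$ as $k\to\infty$.

The $\alpha_n$ with $t_n\notin\bigcup_k\Delta_k$ have a finite sum. Hence, for blocks $J$ of mass at least $1/2$ with $\min J\to\infty$,
$$\theta\Big\langle\sum_{n\in J}\alpha_n(S(t_n)y-\bar y),\,y-\bar y\Big\rangle=\theta\sum_{n\in J}\alpha_n\phi_y(t_n)\ge\frac c2-o(1).$$
Thus (C2) fails, and so does (a), by Theorem 3.2. $\square$

In finite dimensions, (C2) reduces to finitely many scalar conditions, even for nonlinear $F$.

**Corollary 3.1** *If $\dim H=d<\infty$, there is a set $\Omega\subset(0,\infty)$ with at most $d/2$ elements, depending only on $C$ and $F$, such that* (C2) *holds if and only if $\{\alpha_ne^{i\omega t_n}\}$ is negligible for each $\omega\in\Omega$.*

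*Proof* For rigid $y$, the semigroup $L(t)$ is generated by a skew-symmetric matrix. By Lemma 2.3,
$$S(t)y-\bar y=\sum_{\omega\ne0}e^{i\omega t}c_\omega(y),$$
a finite sum with coefficients in $\mathbb C^d$.

Fix $z\in Z$, rigid points $y,y'$ and $s\ge0$. The squared mutual distances of $S(t+s)y$, $S(t)y'$ and $z$ are nonincreasing and almost periodic in $t$, hence constant. So $\langle S(t+s)y-z,S(t)y'-z\rangle$ does not depend on $t$. Comparing coefficients in $s$ and $t$ shows that $c_\omega(y)\perp c_{\omega'}(y')$ whenever $\omega\ne\omega'$.

Thus at most $d$ frequencies occur over all rigid points, and they come in pairs $\pm\omega$. Let $\Omega$ consist of the positive ones. The claim follows from
$$\Big\|\sum_{k\in J}\alpha_k(S(t_k)y-\bar y)\Big\|^2=\sum_\omega\|c_\omega(y)\|^2\Big|\sum_{k\in J}\alpha_ke^{i\omega t_k}\Big|^2.\qquad\square$$

Even when the flow does not converge weakly, (iii) can be replaced by a condition on size alone, for almost every scaling of the steps. Part (b) of the next theorem shows that this condition is sharp.

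**Theorem 3.4** (a) *Let $H$ be separable, and let $C$ and $F$ be as in Section 2. Assume* (H) *and $\sum\alpha_n^2/\beta_n<\infty$. Then, for almost every $\lambda>0$, the iteration*
$$x_{n+1}=P_C[x_n-\alpha_n(Rx_n-u)-\lambda\beta_nFx_n]\tag{3.14}$$
*converges in norm to $x^*$ for every regularizer $R$, $u\in H$ and $x_1\in C$.*

(b) *Let $\alpha_n',\beta_n\in(0,1]$ satisfy* (i) *and* (ii), *with $\alpha_n'/\beta_n$ nonincreasing and $\sum(\alpha_n')^2/\beta_n=\infty$. Take $H=C=\mathbb C$, $Fx=ix$, $R=I$ and $u=1$. Then there are $\alpha_n\in[\alpha_n'/2,\alpha_n']$ such that (3.14) converges to $x^*$ for no $\lambda>0$ and no $x_1$.*

*Proof* Iteration (3.14) is (1.2) for the operator $\lambda F$. This operator has flow $S(\lambda t)$, and the same solutions and rigid points as $F$.

(a) The Cauchy–Schwarz inequality gives $\Lambda_n^2\le2\sum_{k\ge n}\alpha_k^2/\beta_k$, so (C1) holds. By Lemma 2.4(b), there is a Borel null set $\mathcal N$ such that $\{\alpha_ne^{i\omega t_n}\}$ is negligible for $\omega\notin\mathcal N$.

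Fix a rigid $y$. Since $\sigma_y$ has no mass at $0$, Fubini's theorem gives $\sigma_y\{\omega:\lambda\omega\in\mathcal N\}=0$ for almost every $\lambda$. For these $\lambda$, formula (2.2) and dominated convergence show that $\{\alpha_n(S(\lambda t_n)y-\bar y)\}$ is negligible.

For almost every $\lambda$ this holds simultaneously on a countable dense subset of the rigid points. It then holds at all rigid points, because $y\mapsto S(t)y-P_Zy$ is $2$-Lipschitz for each $t$. Theorem 3.2 now applies.

(b) Split a tail of the integers into intervals $J_j=[m_j,m_{j+1})$ with $\frac12\le\sum_{k\in J_j}\alpha_k'\le1$, and put $T_j=\sum_{k\in J_j}\beta_k$. Monotonicity of $\alpha_n'/\beta_n$ gives
$$\sum_{k\in J_{j+1}}\frac{(\alpha_k')^2}{\beta_k}\le\frac{\alpha'_{m_{j+1}}}{\beta_{m_{j+1}}}\le\frac1{T_j},$$
so $\sum1/T_j=\infty$. By covering $[0,1],[0,2],\dots$ in turn, choose numbers $\omega_j$ such that every $\lambda>0$ satisfies $|\lambda-\omega_j|\le1/(4T_j)$ for infinitely many $j$.

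For $k\in J_j$ put $s_k=t_k-t_{m_j}$ and $\alpha_k=\alpha_k'(3+\cos\omega_js_k)/4$. For the initial indices put $\alpha_k=\alpha_k'$. Then (i) and (ii) hold, and each $J_j$ is a block.

Fix $\lambda>0$. For the infinitely many $j$ above we have $|\cos\omega_js_k-\cos\lambda s_k|\le1/4$ on $J_j$. Therefore
$$4\sum_{k\in J_j}\alpha_k\cos\lambda s_k\ge\sum_{k\in J_j}\alpha_k'\Big(3\cos\lambda s_k+\frac12\cos2\lambda s_k+\frac14\Big)\ge\frac18-o(1),$$
by Lemma 2.4(a) applied to $\{\alpha_n'\}$. The trajectory of the rigid point $1$ is $e^{-i\lambda t}$, so (C2) fails there. The last assertion of Theorem 3.2 completes the proof. $\square$

**Remark 3.2** In Example 1.1, Lemma 2.4(a) applied to the weights $1/(3n)\le\alpha_n$ shows that $\{n^{-1}e^{i\rho t_n}\}$ is negligible for $\rho\ne0$. It is not negligible for $\rho=0$. Expanding the cosine, we see that (C2) fails exactly when $\omega=1$, and then it fails at $y=1$.

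In Example 1.2, $Z=\{0\}$ and $S(t)$ is multiplication by $e^{-i\omega t}$. For Lebesgue measure, all trajectories tend weakly to zero by the Riemann–Lebesgue lemma. For the Cantor measure, $\hat\nu(2\pi3^k)=\hat\nu(2\pi)\ne0$, so the trajectory of the constant function $1$ does not converge weakly. Theorem 3.3 gives both assertions.

## 4 Applications

The following test verifies (C2) without computing the flow. It applies, for example, to every strictly monotone $F$.

**Lemma 4.1** *If $\langle Fx,x-P_Zx\rangle>0$ for all $x\in C\setminus Z$, then every rigid point lies in $Z$. In particular,* (C2) *holds for all parameters.*

*Proof* Let $y$ be rigid and $y(t)=S(t)y$. By Lemma 2.3, $\|y(t)-\bar y\|$ is constant and $P_Zy(t)=\bar y$. The differential inclusion gives, for almost every $t$,
$$0=\langle y'(t),y(t)-\bar y\rangle\le-\langle Fy(t),y(t)-P_Zy(t)\rangle.$$
Hence $y(t)\in Z$ almost everywhere, and $y\in Z$ by continuity. $\square$

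We first consider constrained convex minimization. The sufficiency part below is a discrete counterpart of the subdifferential theorem in [8].

**Theorem 4.1** *Let $\varphi:H\to\mathbb R$ be convex and continuously Fréchet differentiable, with gradient of linear growth on $C$. Suppose that $\varphi$ attains its minimum on $C$ and is not constant there. Under* (H), *the iteration*
$$x_{n+1}=P_C[(1-\alpha_n)x_n+\alpha_nu-\beta_n\nabla\varphi(x_n)]$$
*converges in norm to the minimizer nearest to $u$, for all $u\in H$ and $x_1\in C$, if and only if* (C1) *holds.*

*Proof* For $F=\nabla\varphi$, the set $Z$ consists of the minimizers on $C$, and $Z\ne C$. If $x\in C\setminus Z$, then $\langle Fx,x-P_Zx\rangle\ge\varphi(x)-\min_C\varphi>0$. Apply Lemma 4.1 and Theorem 3.2. $\square$

Next we consider pseudocontractions, that is, mappings $T$ for which $I-T$ is monotone.

**Theorem 4.2** *Let $T:C\to C$ be a hemicontinuous pseudocontraction of linear growth with $\operatorname{Fix}(T)\ne\emptyset$. Suppose that*
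$$\langle Tx-p,x-p\rangle<\|x-p\|^2\quad\text{for all }p\in\operatorname{Fix}(T),\ x\in C\setminus\operatorname{Fix}(T).$$
*Under* (H) *and* (C1), *for all $u\in H$ and $x_1\in C$, the iteration*
$$x_{n+1}=P_C[(1-\alpha_n-\beta_n)x_n+\alpha_nu+\beta_nTx_n]$$
*converges in norm to $P_{\operatorname{Fix}(T)}u$.*

*Proof* Take $F=I-T$ and $R=I$. Testing (1.1) with $x=Tz$ shows that $Z=\operatorname{Fix}(T)$. The strict inequality gives the hypothesis of Lemma 4.1, so Theorem 3.2 applies. $\square$

## 5 Conclusion

For each monotone hemicontinuous operator of linear growth with $\emptyset\ne Z\ne C$, we have determined all parameter sequences satisfying (H) for which (1.2) always reaches the selected solution. The regularization must be spread out in time, and it must average out the rigid trajectories of that operator. Slow variation of the parameters is superfluous exactly when the unregularized flow converges weakly. In separable spaces, and under $\sum\alpha_n^2/\beta_n<\infty$, it is superfluous for almost every scaling of the steps. Linear growth and (H) remain hypotheses, and we do not claim that they are necessary for an individual operator.

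## References

1. Zhou, H, Zhou, Y, Feng, G: Iterative methods for solving a class of monotone variational inequality problems with applications. J. Inequal. Appl. (2015)
2. Bruck, RE: A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. J. Math. Anal. Appl. **48**, 114–126 (1974)
3. Bakushinskii, AB: Methods for the solution of monotone variational inequalities that are based on the principle of iterative regularization. USSR Comput. Math. Math. Phys. **17**(6), 12–24 (1977)
4. Alber, YI, Kartsatos, AG, Litsyn, E: Iterative solution of unstable variational inequalities on approximately given sets. Abstr. Appl. Anal. **1**, 45–64 (1996)
5. Xu, X, Xu, HK: Regularization and iterative methods for monotone variational inequalities. Fixed Point Theory Appl. **2010**, Article ID 765206 (2010)
6. Tatarenko, T, Wey Hacker, L: Tikhonov regularization for monotone v-GNE problems with non-linear constraints. arXiv:2611.36188 (2026)
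7. Chen, Z: A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905 (2026)
8. Cominetti, R, Peypouquet, J, Sorin, S: Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. J. Differ. Equ. **245**, 3753–3763 (2008)
9. Boţ, RI, Nguyen, DK: Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals. arXiv:2406.00852 (2024)
10. Baillon, JB: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris **280**, A1511–A1514 (1975)
11. Brézis, H, Browder, FE: Nonlinear ergodic theorems. Bull. Am. Math. Soc. **82**, 959–961 (1976)
12. Bruck, RE: On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set. Isr. J. Math. **29**, 1–16 (1978)
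13. Dafermos, CM, Slemrod, M: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. **13**, 97–106 (1973)
14. Foguel, SR: Powers of a contraction in Hilbert space. Pac. J. Math. **13**, 551–562 (1963)
15. Brézis, H: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
16. Peypouquet, J, Sorin, S: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. **17**, 1113–1163 (2010)
17. Davenport, H, Erdős, P, LeVeque, WJ: On Weyl's criterion for uniform distribution. Mich. Math. J. **10**, 311–314 (1963)
18. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
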